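# A Sharp Approximation Threshold for Weakly Submodular Maximization over Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a monotone $\gamma$-weakly submodular function can be maximized under a partition matroid constraint, for every $\gamma\in(0,1)$. The optimal ratio is $\rho(\gamma)=1-e^{-\gamma T}$, where $T$ solves $T(1-(1-\gamma)e^{-T})=\gamma$. A polynomial-time algorithm comes arbitrarily close to this ratio, and beating it by a constant requires exponentially many value queries. In particular, the factor $1-e^{-\gamma}$ available under a cardinality constraint is unattainable for every $\gamma<1$. The same formula is the exact threshold for transversal matroids at every $\gamma$, and for arbitrary matroids when $\gamma\le10^{-3}$. Our algorithms stop a Poisson version of continuous greedy early and then round without loss.

## 1 Introduction

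Subset selection in machine learning often comes with side constraints. A model may use one feature from each group, or a summary may use one frame from each segment of a video. Such tasks have the form

$$\max_{S\in\mathcal I} f(S),$$

where $\mathcal I$ is the family of independent sets of a matroid. The objective is frequently not submodular, but has a submodularity ratio $\gamma>0$ in the sense of Das and Kempe [5].

Under a cardinality constraint this problem is understood. The greedy algorithm achieves $1-e^{-\gamma}$ [5], and this is optimal [8]. When $\gamma=1$, the same factor is achievable under every matroid constraint [2]. When $\gamma<1$, Chen, Feldman and Karbasi [3] obtained $(1+1/\gamma)^{-2}$ for matroids. To our knowledge, the optimal factor has remained open since then, even for partition matroids, and $1-e^{-\gamma}$ had not been ruled out.

Let $T=T(\gamma)\in(0,1)$ and $\rho(\gamma)$ be defined by

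$$T\bigl(1-(1-\gamma)e^{-T}\bigr)=\gamma,\qquad \rho(\gamma)=1-e^{-\gamma T}. \tag{1}$$

We prove the following for every $\varepsilon>0$:

- For every $\gamma\in(0,1)$, the ratio $\rho(\gamma)-\varepsilon$ is achievable in polynomial time over partition and transversal matroids.
- For every $\gamma\le10^{-3}$, it is achievable over all matroids.
- For every $\gamma\in(0,1)$, the ratio $\rho(\gamma)+\varepsilon$ requires exponentially many queries, already over a partition matroid.

For arbitrary matroids with $\gamma>10^{-3}$, our hardness result applies, but we do not prove a matching guarantee.

| $\gamma$ | Guarantee of [3] | $\rho(\gamma)$ | $1-e^{-\gamma}$ |
|---|---|---|---|
| $0.001$ | $1.0\cdot10^{-6}$ | $3.1\cdot10^{-5}$ | $1.0\cdot10^{-3}$ |
| $0.1$ | $0.008$ | $0.030$ | $0.095$ |
| $0.5$ | $0.111$ | $0.285$ | $0.393$ |
| $0.9$ | $0.224$ | $0.570$ | $0.593$ |

Equation (1) has a simple meaning. Suppose that a group receives a Poisson number of random elements with mean $T$. A lone element is worth one random element, and by weak submodularity $j\ge2$ elements are worth at most $j/\gamma$. Equation (1) makes the expectation of this bound equal to one. A single random element can then replace the whole sample.

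**Related Work.** Fu, Qiao, Tao, Wan and Zhang [7] recently improved the factor of [3] for general matroids with a Poisson exchange algorithm. Their algorithm recovers $1-e^{-\gamma}$ under a cardinality constraint, but has a smaller guarantee for matroids. Thiery and Ward [11] obtained guarantees that depend on a second, upper submodularity ratio, which we do not assume. The standard greedy algorithm has no constant guarantee in our setting [13, 14].

Our first phase is the continuous greedy method of [2]. Our exchange moves and use of tight sets come from pipage rounding [1, 2], although the convexity on which that method relies fails here. Hiding a planted optimum from a value oracle goes back to Nemhauser and Wolsey [9], and was used for weakly submodular functions in [8]. We reveal the planted set by a slowly varying interpolation, as in Vondrák's symmetry gap method [12].

## 2 Preliminaries

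The ground set $N$ has $n$ elements. We write $f(B\mid A)=f(A\cup B)-f(A)$ and $A+u=A\cup\{u\}$. Throughout, $\gamma\in(0,1)$ is fixed and known, $\bar\gamma=1-\gamma$, and $\kappa=\bar\gamma/\gamma$. Hidden constants may depend on $\gamma$. Algorithms use a value oracle, an independence oracle and unit-cost real arithmetic.

**Definition 1 (Weak Submodularity [3, 5]).** A monotone function with $f(\emptyset)=0$ is $\gamma$-weakly submodular if, for all $A,B\subseteq N$,

$$\gamma f(B\mid A)\le\sum_{u\in B}f(u\mid A). \tag{2}$$

The matroid has rank $k$, rank function $\operatorname{rk}$ and base polytope $\mathcal P$. We delete its loops. Let $\mathrm{OPT}$ be the optimal value and $\Delta=\max_u f(\{u\})$. Then $\Delta\le\mathrm{OPT}$ and $f(N)\le n\Delta/\gamma$, and we may assume $\Delta>0$. Sampling therefore estimates expectations of $f$ to within $\Delta/\mathrm{poly}(n/\varepsilon)$ in polynomial time. We condition on all estimates being accurate, at a cost of $\varepsilon$ in the ratio.

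Equation (1) can be rewritten in two ways:

$$1+\kappa(1-e^{-T})=\frac1T,\qquad \gamma=\frac{T(1-e^{-T})}{1-Te^{-T}}\ge T^2. \tag{3}$$

The last inequality is equivalent to $e^T\ge1+T$.

### 2.1 The Poisson Extension

For $y\in\mathbb R_{\ge0}^N$, let $R(y)$ contain each $u$ independently with probability $1-e^{-y_u}$. Equivalently, draw a Poisson number of independent elements, with mean $\|y\|_1$, from the distribution proportional to $y$. A union of independent copies of $R(y)$ and $R(y')$ has the law of $R(y+y')$.

Put $F(y)=\mathbb E f(R(y))$, $w_u=\mathbb E f(u\mid R(y))$ and $D_{uv}=\mathbb E f(u\mid R(y)+v)$. Then $D_{uu}=0$, and for all $u,v$,

$$\partial_uF=w_u,\qquad \partial_u\partial_vF=D_{uv}-w_u. \tag{4}$$

All partial derivatives of order at most three are $O(f(N))$.

### 2.2 Selection Algorithms

**Continuous Greedy.** Start at $x=0$. For $\ell=1,\dots,L$, estimate the weights $w_u$ at $y=Tx$, find a base $B_\ell$ of maximum estimated weight, and add $\mathbf 1_{B_\ell}/L$ to $x$. The result lies in $\mathcal P$.

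**Slot Rounding.** A transversal matroid is given by a bipartite graph between elements and slots. A set is independent if it can be matched into the slots. We may assume that there are exactly $k$ slots, by keeping those used by a maximum matching [10]. Partition matroids are a special case.

Match each $B_\ell$ to the slots. For each slot independently, choose $\ell$ uniformly and take the element of $B_\ell$ matched to it. The resulting set is independent.

**Exchange Rounding.** For a general matroid and $\gamma\le10^{-3}$, put

$$\theta=1-\frac T2,\qquad a=\frac\theta T,\qquad Y(s)=-\frac1a\ln(1-\theta s),\qquad \Psi(x)=F(Y(x)),$$

where $Y$ acts coordinatewise. On $[0,1]$ we have $Ts\le Y(s)\le1$, $T\le Y'\le2$ and $Y''=a(Y')^2$.

While some move $x\to x+(e_u-e_v)/L$ stays in $\mathcal P$ and has estimated gain in $\Psi$ above $2\Delta/L^3$, make it. Gains are estimated to within $\Delta/L^3$. Membership in $\mathcal P$ can be tested in polynomial time [4].

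A set $Z$ is *tight* if $x(Z)=\operatorname{rk}(Z)$. At the final point, call the successive differences of a maximal chain of tight sets *blocks*. Let $y=Y(x)$. From each block $U$ with $x(U)=1$, independently select at most one element, choosing $u$ with probability

$$r_u=(1-e^{-y_u})\Bigl(1+\kappa\bigl(1-e^{-y(U)+y_u}\bigr)\Bigr). \tag{5}$$

## 3 Approximation Guarantees

We first state the guarantees. Their proofs are in Section 5.

**Lemma 1.** If $L\ge k^2n/(\gamma\varepsilon)$, Continuous Greedy returns $x$ with $F(Tx)\ge(\rho(\gamma)-2\varepsilon)\mathrm{OPT}$.

**Theorem 1 (Transversal Matroid Guarantee).** For every $\gamma\in(0,1)$ and every transversal matroid, Continuous Greedy followed by Slot Rounding returns an independent set of expected value at least $(\rho(\gamma)-\varepsilon)\mathrm{OPT}$ in time $\mathrm{poly}(n,1/\varepsilon)$.

A general matroid has no slots, so Exchange Rounding creates them. The map $Y$ rewards concentrating mass on fewer elements. This reward is small enough that a block of mass one can still be rounded. It is also large enough that no block of greater mass survives at a local optimum. The next two lemmas make these statements precise.

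**Lemma 2.** Let $\gamma\le10^{-3}$. If $x(U)=1$, the numbers in (5) satisfy $\sum_{u\in U}r_u\le1$.

**Lemma 3.** Let $\gamma\le10^{-3}$, and suppose that $f(u\mid A)\ge\mu$ whenever $u\notin A$. Let $x\in[0,1]^N$ be positive on a set $U$ with $x(U)\ge2$. Suppose that for all distinct $u,v\in U$, the derivatives of $\Psi$ at $x$ along $e_u-e_v$ satisfy $|\Psi'|\le\delta$ and $\Psi''\le\delta$. Then $\delta=\Omega(\mu)$.

**Theorem 2 (General Matroid Guarantee).** For every $\gamma\le10^{-3}$ and every matroid, a randomized algorithm returns an independent set of expected value at least $(\rho(\gamma)-\varepsilon)\mathrm{OPT}$ in time $\mathrm{poly}(n,1/\varepsilon)$.

**Remark 1.** These guarantees use (2) on dependent sets as well as independent ones. They do not apply under the matroid-restricted variant of the definition in [3].

**Remark 2.** Let $l$ be a differentiable log-likelihood that is $m$-strongly concave and $M$-smooth along each coordinate, with $m<M$. By [6, Theorem 1], the function $f(S)=\max_{\operatorname{supp}\beta\subseteq S}l(\beta)-l(0)$ is $(m/M)$-weakly submodular. Theorem 1 therefore gives the ratio $\rho(m/M)-\varepsilon$ for feature selection with group budgets.

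## 4 Hardness of Approximation

**Theorem 3 (Matching Lower Bound).** For every $\gamma\in(0,1)$ and $\varepsilon>0$ there is $c>0$ such that the following holds for infinitely many $n$. Every randomized algorithm making at most $e^{cn}$ value queries has expected value at most $(\rho(\gamma)+\varepsilon)\mathrm{OPT}$ on some $\gamma$-weakly submodular function over a partition matroid with unit capacities.

**Corollary 1.** The supremum of the ratios achievable with polynomially many queries is exactly $\rho(\gamma)$ for partition matroids and for transversal matroids. For $\gamma\le10^{-3}$, it is also exactly $\rho(\gamma)$ for the class of all matroids.

The rest of this section describes the hard instances. Fix $\varepsilon\in(0,1/4)$ and put $\sigma=\bar\gamma\varepsilon/8$. The letter $C$ denotes constants depending only on $\gamma$ and $\varepsilon$. We then choose $\delta>0$ sufficiently small, and take $k\ge e^{1/\delta}$. The notation here and in Section 5.6 is independent of that used for the algorithms.

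### 4.1 A Function of Four Statistics

Let $\lambda(y)=-\ln(1-y)$. Let $\varphi(t)=te^{-t}$ for $0\le t\le1$, and $\varphi(t)=1/e$ for $t>1$. This function is concave and continuously differentiable, with $0\le\varphi'\le1$. Define $t(w,y)\ge0$ as the unique solution of

$$w=t-\bar\gamma(1-y)\varphi(t). \tag{6}$$

For $x,w>0$ and $y,z\in(0,1)$, put

$$V_0=-\ln z,\qquad V_1=x+\lambda(y),\qquad V_2=t(w,y)+\lambda(y),$$

$$\Phi(x,y,z,w)=1-\exp\bigl(-\gamma\min\{V_0,V_1,V_2\}\bigr).$$

The term $V_2$ holds ordinary independent sets down to $\rho(\gamma)$. The other two terms restrict the region in which $V_2$ attains the minimum.

Let $\omega$ have a smooth density with compact support in $(0,\sigma)^4$. Define

$$H(\xi)=\mathbb E\,\Phi(\xi+\omega)\qquad\text{for }\xi\in\mathcal X=[0,\infty)\times[0,1-\varepsilon]^2\times[0,\infty).$$

Since $0\le\Phi\le1$, the first and second derivatives of $H$ are bounded by $C$.

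### 4.2 The Planted Instance

There are $k$ parts, each of size $\lceil4e^{1/\delta}/\varepsilon\rceil$. The hidden base $O$ contains an independent uniform element from each part.

For a set $S$, let $n_i$ be its number of elements in part $i$. Let $o_i$ indicate whether it contains the element of $O$ in that part. Put $h=(1-\varepsilon)/k$ and $W(j)=j-\bar\gamma\mathbf 1\{j=1\}$. For $\zeta\in[0,1]$, define

$$\xi_\zeta(S)=h\sum_{i=1}^k\Bigl(n_i-\zeta o_i,\ \ \zeta o_i,\ \ \mathbf 1\{n_i=0\},\ \ (1-\zeta o_i)W(n_i)+\zeta o_i(n_i-1)\Bigr).$$

The vector $\xi_0(S)$ does not depend on $O$. We reveal $O$ gradually through

$$\zeta(S)=\max\Bigl\{0,\ 1+\delta\ln\frac{|S\cap O|}{k}\Bigr\},\qquad \xi(S)=\xi_{\zeta(S)}(S),\qquad g(S)=H(\xi(S)).$$

The objective is

$$f_O(S)=\min\bigl\{1,\ g(S)-g(\emptyset)+\varepsilon|S|/k\bigr\}. \tag{7}$$

## 5 Theorem Proofs

### 5.1 Proof of Lemma 1

By (2) and monotonicity, an optimal base has $w$-weight at least $\gamma(\mathrm{OPT}-F(y))$. With estimates accurate to $\varepsilon\Delta/(2k)$, the chosen base has weight at most $\varepsilon\,\mathrm{OPT}$ below this.

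By (4), the second-order error of a step is at most $(k/L)^2f(N)\le\varepsilon\,\mathrm{OPT}/L$. Each step therefore multiplies the gap $\mathrm{OPT}-F$ by $1-\gamma T/L$, up to an additive loss of at most $2\varepsilon\,\mathrm{OPT}/L$. After $L$ steps the gap is at most $(e^{-\gamma T}+2\varepsilon)\mathrm{OPT}$. ∎

### 5.2 Proof of Theorem 1

Let $c_i$ be the distribution of the element chosen for slot $i$. Then $x=\sum_ic_i$, so $R(Tx)$ is a union of independent sets $R(Tc_i)$.

Each of these consists of $J\sim\mathrm{Poisson}(T)$ draws from $c_i$. Apply (2) when $J\ge2$. For every fixed $A$, this gives

$$\mathbb E f(R(Tc_i)\mid A)\le\Bigl(Te^{-T}+\frac{T-Te^{-T}}\gamma\Bigr)\mathbb E_{u\sim c_i}f(u\mid A)=\mathbb E_{u\sim c_i}f(u\mid A),$$

where the equality is (1).

Replace the sets $R(Tc_i)$ by single draws one slot at a time, taking $A$ to be the union of the other slots. The expected value never decreases, and the final distribution is that of Slot Rounding. Lemma 1, with $\varepsilon/2$ in place of $\varepsilon$, completes the proof. ∎

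### 5.3 Proof of Lemma 2

Discard zero coordinates and write $q_u=1-e^{-y_u}$. Define $\alpha$ by

$$1-\alpha=\kappa T^2e^{-T}=(1-T)\frac{T}{e^T-1},$$

where we used (3). Since $1-T/2\le T/(e^T-1)\le1$, we have $T\le\alpha\le3T/2-T^2/2$. Bounding $1-e^{-s}$ by its tangent at $T$ gives

$$r_u\le\frac{q_u}T\Bigl(\alpha+(1-\alpha)\frac{y(U)-y_u}T\Bigr).$$

Both $y_u$ and $q_u=1-(1-\theta x_u)^{1/a}$ are convex functions of $x_u$ that vanish at zero. Thus $y_u/x_u$ and $q_u/x_u$ increase with $x_u$. Chebyshev's sum inequality with weights $x_u$ yields $q(U)y(U)\le\sum_uq_uy_u/x_u$. With $\ell_u=Tx_u/y_u$, we obtain

$$\sum_ur_u\le\sum_u\frac{q_u}T\Bigl(\alpha+(1-\alpha)\frac{1-x_u}{\ell_u}\Bigr).$$

We show that each summand is at most $x_u$, and drop the subscript. Since $q\le y/(1+y/2)$, we have $Tx/q\ge\ell+Tx/2$. It therefore suffices to prove

$$(\alpha-Tx/2)\,\ell+(1-\alpha)(1-x)\le\ell^2.$$

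The number $\ell$ is the logarithmic mean of $1$ and $1-\theta x$. Hence $\ell\le1-\theta x/2$ and $\ell^2\ge1-\theta x$. After substituting these bounds and dividing by $x$, it suffices that

$$\alpha(1-\theta/2)-\frac T2(1-\theta x/2)\le\frac T2.$$

The left side is largest at $x=1$, where it is

$$\Bigl(\alpha-\frac T2\Bigr)\frac{1+T/2}2\le\frac T2\Bigl(1-\frac{T^2}4\Bigr).\qquad∎$$

### 5.4 Proof of Lemma 3

We bound the same weighted sum of the $D_{uv}$ from below and from above. Let $y=Y(x)$, $z_u=ay_u$ and $p_u=Y'(x_u)=Te^{z_u}$.

*Lower bound.* By (4) and $Y''=a(Y')^2$, the derivatives along $e_u-e_v$ are

$$\Psi'=p_uw_u-p_vw_v,$$

$$\Psi''=p_up_v\bigl[a(w_u+w_v)-D_{uv}-D_{vu}\bigr]+(a-1)(p_u-p_v)\Psi'.$$

The hypotheses thus give a number $\nu\ge0$ such that, for distinct $u,v\in U$,

$$w_u=\nu e^{-z_u}\pm O(\delta),\qquad D_{uv}+D_{vu}\ge a(w_u+w_v)-O(\delta). \tag{8}$$

All sums below are over $U$. Put

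$$K=\frac{2\theta}{2-\theta}\ge2-2T,\qquad \Sigma=\sum_uz_u\Bigl(1-\frac{x_u}{x(U)}\Bigr).$$

Since $z_u\ge\theta x_u/(1-\theta x_u/2)$, we have $z_u(1-x_u/2)\ge\theta x_u/(2-\theta)$. Therefore $\Sigma\ge K$. Also $\Sigma\ge\frac12\sum_uz_u$.

Let $\pi_u=(K/\Sigma)y_u$ on $U$ and $\pi_u=0$ elsewhere, and let $s=\pi(U)$. Then $\pi\le y$ and

$$T\le K/a\le s\le2K/a\le4T.$$

As $x_u$ increases, $\pi_u$ increases, while $\pi_ue^{-z_u}/x_u\propto z_u/(e^{z_u}-1)$ decreases. Chebyshev's sum inequality with weights $x_u/x(U)$ gives

$$a\sum_u\pi_ue^{-z_u}(s-\pi_u)\ge a\Bigl(s-\sum_u\frac{x_u\pi_u}{x(U)}\Bigr)\sum_u\pi_ue^{-z_u}=K\sum_u\pi_ue^{-z_u}.$$

Multiply the second inequality of (8) by $\pi_u\pi_v$ and sum over pairs. Together with the first part of (8), this shows that

$$\Gamma:=\sum_{u,v}\pi_u\pi_vD_{uv}-K\sum_u\pi_uw_u\ge-O(\delta). \tag{9}$$

*Upper bound.* Draw $u_1,u_2,\dots$ independently from $\pi/s$, and define

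$$h_j=\mathbb E f\bigl(u_{j+1}\mid R(y-\pi)\cup\{u_1,\dots,u_j\}\bigr).$$

For $J\sim\mathrm{Poisson}(s)$, the two sums in (9) are $s^2\mathbb Eh_{J+1}=s\,\mathbb E[Jh_J]$ and $s\,\mathbb Eh_J$. Hence

$$\Gamma=se^{-s}\sum_{j\ge0}(j-K)\frac{s^j}{j!}h_j.$$

By (2), $\sum_{j<i}h_j\le ih_0/\gamma$ for every $i$. Summation by parts then gives $\sum_jb_jh_j\le(h_0/\gamma)\sum_jb_j$ for every nonnegative, nonincreasing sequence $b$. Take

$$b_0=b_1=b_2=16T^3,\qquad b_j=(j-2+2T)\frac{(4T)^j}{j!}\quad(j\ge3).$$

This sequence dominates the coefficients $(j-K)s^j/j!$. By (3), $T\le0.03163$. Therefore $b_3\le11.35T^3$, $b_4\le0.7T^3$, and $b_{j+1}\le0.04b_j$ for $j\ge4$. So $b$ is nonincreasing, and

$$\frac1\gamma\sum_jb_j\le\frac{60.1T^3}{T^2}<1.91.$$

Since $K>1.93$, keeping the term $-Kh_0$ gives $\Gamma\le-0.02se^{-s}h_0$. Finally, $y_u\le1$ implies $h_0\ge\mu/e$. Comparing with (9) proves the lemma. ∎

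### 5.5 Proof of Theorem 2

Replace $f(S)$ by $f(S)+\mu|S|$, where $\mu=\varepsilon\Delta/n$. This preserves (2) and changes values by at most $\varepsilon\,\mathrm{OPT}$. Run Continuous Greedy and Exchange Rounding with $L$ a sufficiently large multiple of $n^3/\varepsilon$.

Initially $\Psi(x)\ge F(Tx)$. Each accepted move increases $\Psi$ by at least $\Delta/L^3$, so there are polynomially many moves. At termination, every feasible move gains at most $3\Delta/L^3$.

Tight sets are closed under union and intersection. Hence no tight set separates two elements of a block, since it would refine the chain. If $x_u=0$, then $N\setminus\{u\}$ is tight, so $u$ forms its own block. All slacks are multiples of $1/L$. It follows that distinct $u,v$ share a block exactly when both moves $\pm(e_u-e_v)/L$ are feasible. This also lets us compute the blocks.

For such a pair, Taylor expansion of the two moves gives $|\Psi'|\le\delta$ and $\Psi''\le\delta$ with $\delta=O(n\Delta/L)$. By Lemma 3 and the choice of $L$, no block has mass two or more. Block masses are integers, so each is zero or one.

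An element with $x_u>0$ is not spanned by a tight set that excludes it. Choosing at most one element from each block of mass one therefore gives an independent set.

Lemma 2 shows that (5) is a valid sampling rule. Let $R_U=R(y)\cap U$. For every fixed $A$, inequality (2) gives

$$\mathbb Ef(R_U\mid A)\le\mathbb E\sum_{u\in R_U}\bigl(1+\kappa\mathbf 1\{|R_U|\ge2\}\bigr)f(u\mid A)=\sum_{u\in U}r_uf(u\mid A).$$

Replacing the sets $R_U$ one at a time shows that the output has expected value at least $\Psi(x)$. Apply Lemma 1 and rescale $\varepsilon$. ∎

### 5.6 Proof of Theorem 3

The main task is to show that (7) is $\gamma$-weakly submodular. We begin with a scalar inequality that controls the gain from hidden elements.

**Lemma 4.** Let $t\in[0,1]$, $E=e^{-t}$, $\phi=tE$ and $\psi=E-\phi$. Let $0\le c\le\bar\gamma$ and $D=1-c\psi$. Suppose that

$$0\le\eta<1,\qquad \eta_0\le\min\{\eta,E\},\qquad \eta_1\ge\max\{0,\eta-1+\phi\}.$$

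Then $P=\lambda(\eta)+c(\eta_1/D-\phi\eta)$ is nonnegative, and

$$1-e^{-\gamma P}\le\frac{\eta+c(\eta_1-\eta_0)}D. \tag{10}$$

*Proof.* We have $P\ge0$ because $\lambda(\eta)\ge\eta$. We may therefore increase $\gamma$ to $1-c$. The right side of (10) grows at least as fast in $\eta_1$ as the left side. So we may take $\eta_0$ and $\eta_1$ at their stated bounds. If $c=0$ or $t=0$, the claim becomes $1-(1-\eta)^\gamma\le\eta$. Assume $c,t>0$.

Since $E+\phi\le1$, we have $D\ge1-\psi\ge2\phi$. Consider the intervals $[0,E]$, $[E,1-\phi]$ and $[1-\phi,1)$. On each, the right side of (10) is affine in $\eta$, and $P=\lambda(\eta)+m\eta+\text{const}$ for some $m$. The left side is convex provided that

$$\gamma\bigl(1+m(1-\eta)\bigr)^2\le1.$$

On the first two intervals this holds because $m=-c\phi$. On the third, $0\le m(1-\eta)\le c\phi/D\le c/2$, and $(1-c)(1+c/2)^2\le1$. Equality holds in (10) at $\eta=0$ and as $\eta\to1$. Only two endpoints remain.

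*The endpoint $\eta=E$.* The claim is that $\lambda(E)-c\phi E\le\lambda(\gamma E/D)/\gamma$. By convexity of the reciprocal,

$$\frac{\lambda(\gamma E/D)}\gamma=\int_0^E\frac{ds}{1-s+c(s-\psi)}\ge\lambda(E)-c\Bigl(E+\frac{\phi E}{1-E}-\lambda(E)\Bigr).$$

It thus suffices that $\phi/(1-E)\le(\lambda(E)-E)/E^2$. This follows from

$$\frac\phi{1-E}=\frac t{e^t-1}\le\sqrt E\le\frac38+\frac{2E}3\le\frac12+\frac E3+\frac{E^2}4\le\frac{\lambda(E)-E}{E^2}.$$

*The endpoint $\eta=1-\phi$.* The claim is $(1+c)\phi/D\le\phi^\gamma e^{\gamma c\phi(1-\phi)}$. After taking logarithms and dividing by $c$, it reads

$$\int_0^1\Bigl(\frac1{1+cs}+\frac\psi{1-c\psi s}\Bigr)ds+\ln\phi\le(1-c)\phi(1-\phi).$$

The left side is convex in $c\in[0,1]$ and the right side is affine. At $c=1$ the inequality is $2\phi\le1-\psi$. At $c=0$ it is

$$(1-t+\ln t)+E(1-2t+t\phi)\le0.$$

The bound $\ln t\le-2(1-t)/(1+t)$ makes the first term at most $-(1-t)^2/(1+t)$. Since $E\le1/(1+t)$, we have

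$$1-2t+t\phi\le\frac{1-t-t^2}{1+t}\le(1-t)^2.$$

So the second term is at most $(1-t)^2/(1+t)$. ∎

**Lemma 5.** For disjoint $A,B$ and any $u\notin A$, we have $g(u\mid A)\ge-C\delta/k$ and

$$g(B\mid A)\le\frac1\gamma\sum_{u\in B}g(u\mid A)+\Bigl(\frac{\kappa\varepsilon}2+C\delta\Bigr)\frac{|B|}k.$$

*Proof.* *Step 1: freezing the interpolation.* Put $r=|A\cap O|/k$, $\zeta=\zeta(A)$ and $\zeta'=\zeta(A\cup B)$. The inequality $r\ln(r'/r)\le r'-r$ gives

$$r(\zeta'-\zeta)\le\delta|B|/k. \tag{11}$$

Define

$$d=\xi_{\zeta'}(A\cup B)-\xi_{\zeta'}(A),\qquad d_u=\xi_\zeta(A+u)-\xi_\zeta(A).$$

The $x$, $y$ and $w$ coordinates of these vectors are nonnegative, their $z$ coordinates are nonpositive, and $\xi(A)+d\in\mathcal X$.

By (11), $\xi(A\cup B)$ is within $\delta|B|/k$ of $\xi(A)+d$ in the maximum norm. Likewise, $\xi(A+u)$ is within

$$(r+1/k)\bigl(\zeta(A+u)-\zeta\bigr)\le2\delta/k$$

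of $\xi(A)+d_u$. Here the left side vanishes when $r=0$, because $k\ge e^{1/\delta}$. Since $\|d_u\|_\infty\le2/k$ and $1/k\le\delta$, we obtain

$$g(A\cup B)\le H(\xi(A)+d)+\frac{C\delta|B|}k,\qquad g(u\mid A)=\nabla H(\xi(A))\cdot d_u\pm\frac{C\delta}k. \tag{12}$$

*Step 2: reduction to one term of the minimum.* Fix $\omega$, and write $p=(x,y,z,w)=\xi(A)+\omega$ and $v=1-y$. From now on, $n_i$ and $o_i$ refer to $A$.

Let $\beta=h|B\cap O|$. Let $\beta_0$ and $\beta_1$ be the contributions to $\beta$ from parts with $n_i=0$ and $n_i=1$. Then $\beta<v$. Put

$$\eta=\zeta'\beta/v,\qquad \mathcal E=(\zeta'-\zeta)\beta(1/v-1).$$

If $r\le\sigma$, then $1/v-1\le4\sigma$. Otherwise $1-v\le2r$, and (11) applies. In both cases,

$$\mathcal E\le(4\sigma+2\delta)|B|/k.$$

Let $V\in\{V_0,V_1,V_2\}$ attain the minimum at $p$. We claim that $\nabla V(p)\cdot d_u\ge0$ and

$$1-e^{-\gamma(V(p+d)-V(p))}\le\sum_{u\in B}\nabla V(p)\cdot d_u+\frac{\mathcal E}\gamma. \tag{13}$$

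The claim implies the lemma. Indeed, $\Phi$ is locally Lipschitz, and wherever it is differentiable, $\nabla\Phi=\gamma e^{-\gamma V}\nabla V$. Also $\Phi(p+d)\le1-e^{-\gamma V(p+d)}$. Multiplying (13) by $e^{-\gamma V(p)}\le1$ gives, for almost every $\omega$,

$$\Phi(p+d)-\Phi(p)\le\frac1\gamma\sum_{u\in B}\nabla\Phi(p)\cdot d_u+\frac{\mathcal E}\gamma.$$

Now average over $\omega$, and use (12) and $4\sigma/\gamma=\kappa\varepsilon/2$.

*Step 3: the terms $V_0$ and $V_1$.* For both, $\nabla V\cdot d_u\ge0$ is immediate.

If $B$ occupies $j$ previously empty parts, the left side of (13) for $V_0$ is $1-(1-hj/z)^\gamma\le hj/z$. This is at most $\sum_u\nabla V_0\cdot d_u$.

The increase of $V_1$ is $h|B|-\zeta'\beta+\lambda(\eta)$. So the left side of (13) is at most

$$h|B|-\zeta'\beta+\eta=\sum_{u\in B}\nabla V_1\cdot d_u+\mathcal E.$$

*Step 4: the term $V_2$.* Let $t=t(w,y)$. Use the notation of Lemma 4 at $\min\{t,1\}$, with $c=\bar\gamma v$. Then $\phi=\varphi(t)$, $\psi=\varphi'(t)$ and $D\ge\gamma$. Differentiating (6) gives

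$$\partial_wV_2=\frac1D,\qquad \partial_yV_2=\frac{1-cE}{vD}. \tag{14}$$

Both are positive, so $\nabla V_2\cdot d_u\ge0$. Define

$$\eta_0=\frac{(\zeta'-\zeta)\beta_0+\zeta E\beta}v,\qquad \eta_1=\frac{\zeta'\beta_1}v.$$

We check the hypotheses of Lemma 4. Clearly $\eta_0\le\eta$. Since $V_2\le V_0$, we have $\beta_0\le z\le vE$, and hence $\eta_0\le E$. Since $V_2\le V_1$, we have $x\ge t$, so (6) gives

$$v\phi\le\frac{x-w}{\bar\gamma}\le h\sum_i(1-\zeta o_i)\mathbf 1\{n_i=1\}+\frac\sigma{\bar\gamma}.$$

Also $v\ge\varepsilon-\sigma+h\sum_i(1-\zeta o_i)$. Subtracting,

$$v(1-\phi)\ge h\sum_i(1-\zeta o_i)\mathbf 1\{n_i\ne1\}\ge\beta-\beta_1.$$

Thus $\eta-\eta_1\le1-\phi$, as required.

Next we bound $d^w$, the $w$ coordinate of $d$. Write $W'(j)=W(j+1)-W(j)$. It equals $\gamma$, $2-\gamma$ and $1$ for $j=0$, $j=1$ and $j\ge2$, respectively. Consequently,

$$W(j+b)-W(j)\le bW'(j)/\gamma\qquad\text{for all }j,b\ge0. \tag{15}$$

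Let $M=\sum_{u\in B\setminus O}d_u^w$. Let $M_O=\beta+\bar\gamma(\beta_1-\beta_0)$, which is the sum of $hW'(n_i)$ over the elements of $B\cap O$. We claim that

$$d^w\le\frac{M+(1-\zeta')M_O}\gamma+\zeta'\bar\gamma\beta_1. \tag{16}$$

Consider a part that receives $b$ elements of $B\setminus O$, and measure in units of $h$.

- If its hidden element is outside $A\cup B$, use (15).
- If its hidden element is in $A$, each new element contributes at least $1$ to $M$. For $b\ge1$, the increase is at most $b+\bar\gamma\le b/\gamma$.
- If its hidden element is in $B$, the increase is $(1-\zeta')(W(n_i+b+1)-W(n_i))+\zeta'(b+\bar\gamma\mathbf 1\{n_i=1\})$. Use (15) and $b\le bW'(n_i)/\gamma$.

Summing over the parts proves (16).

At $p+d$, the value of $1-y$ is $v(1-\eta)$. With this value, the right side of (6) is convex in $t$. At the old $t$ it equals $w+c\phi\eta$ and has slope in $[D,1]$. The solution of (6) therefore increases by at most $d^w/D-c\phi\eta$.

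Put $Q=(M+(1-\zeta')M_O)/D\ge0$. By (16), $V_2(p+d)-V_2(p)\le Q/\gamma+P$. Lemma 4 now bounds the left side of (13) by

$$Q+1-e^{-\gamma P}\le Q+\frac{\eta+c(\eta_1-\eta_0)}D. \tag{17}$$

On the other hand, (14) gives

$$\sum_{u\in B}\nabla V_2\cdot d_u=\frac{M+(1-\zeta)M_O+\zeta\bar\gamma\beta_1+\zeta\beta(1-cE)/v}D.$$

The right side of (17) exceeds this by exactly $\mathcal E/D\le\mathcal E/\gamma$. This proves (13). ∎

We now finish the proof of Theorem 3.

*Weak submodularity.* Choose $\delta$ so that $C\delta\le\min\{1,\kappa\}\varepsilon/2$. By Lemma 5, the function $g(S)-g(\emptyset)+\varepsilon|S|/k$ has marginals at least $\varepsilon/(2k)$. It satisfies (2), because the linear term supplies slack $\kappa\varepsilon|B|/k$.

Truncation preserves (2), since $\sum_u\min\{a_u,b\}\ge\min\{\sum_ua_u,b\}$ for nonnegative numbers. Hence $f_O$ is $\gamma$-weakly submodular. It equals $1$ whenever $|S|\ge2k/\varepsilon$.

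*The optimum.* At $\xi(O)+\omega$, all three terms $V_j$ are at least $\ln(1/\varepsilon)$. At $\xi(\emptyset)+\omega$ we have $z\ge1-\varepsilon$, so $g(\emptyset)\le\varepsilon$. Thus $f_O(O)\ge1-\varepsilon^\gamma$.

*Ordinary sets.* Define $f_*(S)=1$ for $|S|\ge2k/\varepsilon$. For smaller sets, define it by (7) with $\xi_0(S)$ in place of $\xi(S)$. This function does not depend on $O$.

If $S$ is independent, then $\xi_0(S)+\omega$ has $y\le\sigma$ and $w\le\gamma+\sigma$. The function $t-\bar\gamma\varphi(t)$ has slope at least $\gamma$, and equals $\gamma$ at $T$ by (1). Therefore $V_2\le T+\sigma/\gamma+2\sigma$, which gives

$$f_*(S)\le\rho(\gamma)+2\varepsilon.$$

*Indistinguishability.* For a fixed $S$, we have $f_O(S)=f_*(S)$ unless $|S|<2k/\varepsilon$ and $|S\cap O|>e^{-1/\delta}k$. For sets of this size, $|S\cap O|$ is a sum of independent indicators with mean at most $e^{-1/\delta}k/2$. By the Chernoff bound, the exception has probability at most $\exp(-e^{-1/\delta}k/6)$.

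Fix the algorithm's random bits and run it with answers from $f_*$. Take a union bound over its queries and its output. Since $n$ is a constant multiple of $k$, a sufficiently small $c$ makes this run agree with the run on $f_O$, including the value of the output, with probability $1-o(1)$.

The expected value over $O$ and the random bits is thus at most $\rho(\gamma)+2\varepsilon+o(1)$. Some fixed $O$ satisfies the same bound. Comparing with $1-\varepsilon^\gamma$ and rescaling $\varepsilon$ proves the theorem. ∎

## 6 Conclusions

For submodular functions, a matroid constraint is no harder to approximate than a cardinality constraint. We have shown that this fails for every submodularity ratio below one, and that the threshold for partition and transversal matroids is $\rho(\gamma)$. The same threshold holds for all matroids when $\gamma\le10^{-3}$.

That constant comes from Lemma 3 and has not been optimized. The case of arbitrary matroids with larger $\gamma$ remains open. By Lemma 1, it would suffice to efficiently round any $x\in\mathcal P$ to an independent set of expected value at least $F(Tx)$.
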